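# Sparse Representer Theorems for Regularized Learning in Banach Spaces with Random Linear-functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem for regularized learning in a Banach space provides a solution composed of at most $N$ atoms, where $N$ is the number of data. This article proves that exact solutions are far sparser when the data are random. For noisy outputs, the number of atoms is bounded by an effective dimension, for every Banach space with a predual, all inputs, and every nonnegative convex loss of the residual. For random inputs, we treat regularized learning in the space of measures with the Gaussian kernel and the logarithmic loss, whose solution is the nonparametric maximum likelihood estimator of a Gaussian mixture. In every dimension $d$, with high probability, this solution is unique and has $O((\log N)^d)$ atoms, and this order is attained. This answers the multivariate self-regularization question of Polyanskiy and Wu.

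## 1 Introduction

Regularized learning approximates an unknown rule by minimizing the sum of an empirical risk and a regularization term. A principal reason for working in a Banach space is sparsity. A solution composed of few atoms, such as kernel functions, spline knots, or neurons, is cheap to store and evaluate. In a reproducing kernel Hilbert space, by contrast, a support vector machine trained on noisy labels has a number of terms proportional to the number $N$ of data [1].

Reproducing kernel Banach spaces were developed in [2, 3]. Ye [4] established representer, pseudo-approximation, and convergence theorems for linear-functional data in Banach spaces with a predual. Recent work treats nonlinear data [5] and convergence rates [6]. The representer theorems in [4, 7, 8, 9] give a solution with at most $N$ atoms, which is no improvement on the count in a Hilbert space. Smaller counts are known under restricted eigenvalue conditions [10], or for a sparse nondegenerate signal with small noise [11]. These conditions exclude most nonparametric problems.

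A prominent instance of this gap is the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian mixture [12], which is a regularized learning problem in the space of measures. Lindsay [13] proved the bound of $N$ atoms. On the real line, Polyanskiy and Wu [14] proved the bound $O(\log N)$ by counting zeros of an analytic function, and left the multivariate case open. In dimension $d\geq2$, the solution can be nonunique [15], and the range of the data does not control the number of atoms (Example 6.3). To our knowledge, Lindsay's bound has remained the best one for the exact multivariate NPMLE.

This article shows that randomness of the data forces sparsity. Many atoms produce many directions in which the solution responds to a change of the data. If the possible solutions form a set of small entropy, such a response can occur only on a set of data of small volume.

**Remark 1.1.** For least squares with Gaussian noise, the relation between the number of atoms and Stein's degrees of freedom is known [16, 17, 18]. Our argument for noisy outputs replaces the divergence used there by a Jacobian determinant, in the spirit of the Steiner formula and the Wills functional [19]. Covering Gaussian mixtures by polynomial approximation is standard [20], and our lower bound uses the trigonometric moment method of [21]. We also recall, without a verified reference, a polylogarithmic bound for a randomly reweighted likelihood. Here the likelihood is not modified.

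Theorem 4.1 is the sparse representer theorem for noisy outputs, and Corollaries 4.2 and 4.3 give explicit rates. Theorem 4.4, the main result, bounds the number of atoms of the NPMLE in every dimension. Theorem 4.5 shows that its order is optimal. The proofs are collected in Section 5. Section 6 applies the results to neural networks and kernel collocation.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\operatorname{vol}$ for Lebesgue measure. Matrices carry the operator norm.

### 2.1 Banach Spaces and Dictionaries

Let $\mathcal B$ be a real Banach space with a predual $\mathcal B_*$ and closed unit ball $B_{\mathcal B}$. A *dictionary* is a symmetric weakly* compact set $\mathcal E$ whose weakly* closed convex hull is $B_{\mathcal B}$. Its elements are called *atoms*. The weak* closure of the extreme points of $B_{\mathcal B}$ is always a dictionary. In a space of measures, we count Dirac masses as atoms.

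Given inputs $\xi_1^*,\ldots,\xi_N^*\in\mathcal B_*$, let
$$
Af:=(\langle f,\xi_1^*\rangle,\ldots,\langle f,\xi_N^*\rangle),\qquad \mathcal K:=A(B_{\mathcal B}).
$$
The set $A\mathcal E$ is compact and $\mathcal K=\operatorname{conv}(A\mathcal E)$. The gauge
$$
|x|_{\mathcal K}=\min\{\|f\|:Af=x\}
$$
is a norm on the range of $A$, and we set it to $\infty$ elsewhere.

Let $H_r(\delta)$ be the logarithm of the least number of Euclidean balls of radius $\delta$, centered in $r\mathcal K$, that cover $r\mathcal K$. The Gaussian width of a bounded set $T$ is $w(T):=\mathbb E\sup_{x\in T}\boldsymbol g\cdot x$, where $\boldsymbol g$ is a standard Gaussian vector.

### 2.2 Classical Inequalities

**(F1)** A finite convex function $\psi$ on an open convex set has a second-order Taylor expansion almost everywhere. For a Borel set $Z$ of such points,
$$
\int_Z\det\nabla^2\psi\leq\operatorname{vol}(\nabla\psi(Z)).
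$$
See [22, Section 4].

**(F2)** A locally Lipschitz map $T:\mathbb R^N\to\mathbb R^N$ is differentiable almost everywhere. If it is injective, then $\int p(Ty)\,|\det DT(y)|\,dy\leq1$ for every probability density $p$ [23].

**(F3)** Let $q$ be a polynomial of total degree at most $D$. On an axis-parallel cube of side $s$, Markov's inequality gives $\sup|\partial_iq|\leq2D^2s^{-1}\sup|q|$. For $R\geq R_0$, Chebyshev's inequality gives
$$
\sup_{[-R,R]^d}|q|\leq(2R/R_0)^D\sup_{[-R_0,R_0]^d}|q|.
$$
Both follow by restricting $q$ to lines and using the univariate inequalities [24].

**(F4)** Suppose that $\mathbb E e^{Z\cdot x}\leq e^{|x|^2/(2\sigma^2)}$ for all $x$, and that $0\in T\subseteq\delta B_2$. Then, with probability at least $1-2e^{-t}$,
$$
\sup_{x\in T}|Z\cdot x|\leq C\sigma^{-1}\big(w(T)+\delta\sqrt t\big).
$$
This is Talagrand's comparison theorem [25, Theorems 8.5.5 and 8.6.1]. The inequalities of Sudakov and Dudley [25] give
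$$
H_r(\delta)\leq C\,\frac{w(r\mathcal K)^2}{\delta^2},\qquad
w(r\mathcal K\cap\delta B_2)\leq C\int_0^\delta\sqrt{H_r(s)}\,ds.
$$
The constants in (F4) are absolute.

## 3 Regularized Learning in Banach Spaces

### 3.1 Regularized Learning for Noisy Outputs

Let $\mathbb L:\mathbb R^N\to[0,\infty)$ be convex, let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, and let $\lambda>0$. For an output vector $y$, we consider
$$
\min_{f\in\mathcal B}\ \mathbb L(y-Af)+\lambda\Phi(\|f\|).\tag{3.1}
$$
Minimizers exist by weak* compactness. The squared, absolute, quantile, Huber, and $\epsilon$-insensitive losses are included. The inputs, the loss, and $\lambda$ are fixed, and we assume the following.

**(I)** For some $\sigma>0$, the vector $y$ has a positive $C^1$ density $p$ such that $\log p(y)+|y|^2/(2\sigma^2)$ is convex.

Condition (I) holds for $y=y'+\sigma\boldsymbol g$ whenever $y'$ is independent of $\boldsymbol g$, because the function in (I) is then the logarithm of a Laplace transform. It also holds for a fixed vector plus independent logistic or Student noises. It does not require a correct model for the outputs.

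### 3.2 Regularized Learning for Random Inputs

Let $\mathcal B=\mathcal M(\mathbb R^d)$, with the total variation norm and the predual $C_0(\mathbb R^d)$. For points $X_1,\ldots,X_N\in\mathbb R^d$, take the inputs
$$
\xi_i^*:=K(X_i,\cdot),\qquad K(x,\theta):=(2\pi)^{-d/2}e^{-|x-\theta|^2/2}.
$$
With the convention $-\log t=\infty$ for $t\leq0$, we consider
$$
\min_{\mu\in\mathcal M(\mathbb R^d)}\ -\frac1N\sum_{i=1}^N\log\langle\mu,\xi_i^*\rangle+\|\mu\|.\tag{3.2}
$$
A parameter $\lambda$ in front of the norm would only rescale the solutions. We write
$$
p_\mu(x):=\int K(x,\theta)\,d\mu(\theta),\qquad
g_\mu(x):=\frac{p_\mu(x)}{K(x,0)}=\int e^{\theta\cdot x-|\theta|^2/2}\,d\mu(\theta).
$$

**Proposition 3.1.**

(a) *The solutions of (3.2) are the probability measures maximizing $\sum_i\log g_\mu(X_i)$, that is, the NPMLEs. They exist, are supported in the convex hull of the data, and share the same values $g_\mu(X_i)$.*

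(b) *If no solution has more than $m$ atoms, then all solutions are supported on a common set of at most $m$ points.*

We assume the following for some $b\geq1$.

**(II)** The $X_i$ are independent and have a common positive $C^1$ density $p$ such that, for all $x$ and all $s>0$,
$$
|\nabla\log p(x)|\leq b(1+|x|),\qquad \mathbb P(|X_1|>s)\leq2e^{-s^2/b^2}.
$$

Every mixture $p=p_\nu$ with a sub-Gaussian mixing distribution $\nu$ satisfies (II). Indeed, two applications of Jensen's inequality give
$$
|\nabla\log p_\nu(x)|^2\leq2\log\frac{(2\pi)^{-d/2}}{p_\nu(x)}\leq\int|x-\theta|^2\,d\nu(\theta).
$$
Condition (II) also allows densities that are not Gaussian mixtures.

## 4 Theorems of Regularized Learning

### 4.1 Sparse Representer Theorems for Noisy Outputs

**Theorem 4.1.** *Suppose that Condition (I) holds. Fix $r,\delta,t>0$ and $\tau\geq1$. With probability at least $1-3e^{-t}$, the following is true. If all minimizers of (3.1) have norm less than $r$, then some minimizer is a linear combination of at most*
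$$
1+\frac{C}{\log(1+\tau)}\left(H_r(\delta)+\frac{\tau\,w(r\mathcal K\cap\delta B_2)}{\sigma}+\frac{\tau^2\delta^2}{\sigma^2}+t\right)\tag{4.1}
$$
*atoms. The constant $C$ is absolute.*

**Corollary 4.2.** *The number (4.1) can be replaced by each of the following.*

(a) *The number $1+C(r\,w(\mathcal K)/\sigma+t)$.*

(b) *The number $1+C_\gamma\big((\alpha^2r^2N/\sigma^2)^{\gamma/(2+\gamma)}+t\big)$, if $0<\gamma<2$, $\alpha>0$, and*
$$
H_1(\epsilon\sqrt N)\leq(\alpha/\epsilon)^\gamma\quad\text{for all }\epsilon>0.\tag{4.2}
$$

(c) *The number $C(1+k+t/\log q)$, if $q\geq2$, $r\mathcal K\subseteq(q\sigma/\sqrt N)B_2$, and $r\mathcal K$ lies within distance $\sigma/(q\sqrt N)$ of a $k$-dimensional subspace.*

For the usual choice of $\lambda$, the norm condition holds with high probability, so sparsity and a convergence rate hold together.

**Corollary 4.3.** *Suppose that (4.2) holds and that $y=Af^0+\sigma\boldsymbol g$ with $\|f^0\|\leq r$. Let $\mathbb L=|\cdot|^2/2$, $\Phi(s)=s$, and*
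$$
k:=\max\{1,(\alpha^2r^2N/\sigma^2)^{\gamma/(2+\gamma)}\},\qquad \lambda\geq C_\gamma\sigma^2k/r.
$$
*With probability at least $1-5e^{-k}$, every minimizer satisfies $|A(f-f^0)|^2\leq10\lambda r$, and some minimizer has at most $C_\gamma k$ atoms.*

**Remark 4.1.** The pseudo-approximation theorem of [4] reaches the Banach space solution as a limit over growing finite models. Theorem 4.1 shows that a model with the number of atoms in (4.1) already contains an exact solution. If $\lambda$ is selected from a fixed finite grid, a union bound adds the logarithm of the grid size to $t$.

### 4.2 Sparse Representer Theorems for Random Inputs

**Theorem 4.4.** *Suppose that Condition (II) holds, and let $\kappa>0$. There are constants $C$ and $N_0$, depending only on $d,b,\kappa$, such that for $N\geq N_0$, with probability at least $1-N^{-\kappa}$, Optimization (3.2) has exactly one solution $\hat\mu$, and*
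$$
\#\operatorname{supp}\hat\mu\leq C(\log N)^d.
$$

**Theorem 4.5.** *Let the $X_i$ be independent with law $\mathcal N(0,2I_d)$, and let $\kappa>0$. For all sufficiently large $N$, with probability at least $1-N^{-\kappa}$, every solution of (3.2) satisfies*
$$
\#\operatorname{supp}\hat\mu\geq\left\lfloor\frac{\log N}{30d}\right\rfloor^d.
$$

**Remark 4.2.** The proof gives the same lower bound for every mixture $p_\mu$ within $L_1$ distance $N^{-1/4}$ of this density. Thus no mixture estimator of comparable accuracy can be sparser than the NPMLE by more than a constant factor in this example.

## 5 Proofs of Theorems

**Proof of Proposition 3.1.** Removing a nonzero negative part of $\mu$ lowers both terms of (3.2). Since $s-\log s$ is minimized only at $s=1$, solutions are probability measures. Projecting a point outside the convex hull of the data onto that hull strictly decreases its distance to every $X_i$. This gives the assertion about supports, and compactness gives existence. Strict concavity of the logarithm gives the common fitted values.

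The solutions therefore form a weakly* compact convex set of probability measures defined by $N$ linear equations. An extreme point has at most $N+1$ support points, since otherwise its masses on $N+2$ disjoint sets could be perturbed in two opposite directions. If the supports of the extreme points contain $m+1$ points in total, then a finite average of extreme points is a solution with more than $m$ atoms. Otherwise (b) follows from the Krein–Milman theorem. $\square$

### 5.1 Proofs for Noisy Outputs

Let $\Theta(x):=\lambda\Phi(|x|_{\mathcal K})$, which is convex. An element $f$ solves (3.1) exactly when $x=Af$ minimizes $\mathbb L(y-x)+\Theta(x)$ and $\|f\|=|x|_{\mathcal K}$.

**Lemma 5.1.** *Suppose that $\mathbb L$ is $C^2$ and strongly convex, and let $\hat x(y)$ be the minimizing vector. There is a measurable integer-valued function $k(y)$ with the following properties. For almost every $y$, some solution is a combination of at most $k(y)+1$ atoms whose absolute coefficients sum to $|\hat x(y)|_{\mathcal K}$. Moreover, for all $c\in\mathbb R^N$ and $\tau>0$,*
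$$
\mathbb E\left[(1+\tau)^{k(y)}\,\frac{p\big(y+\tau(\hat x(y)-c)\big)}{p(y)}\right]\leq1.\tag{5.1}
$$

**Proof.** Write $x=\hat x(y)$ and $z=y-x$. Optimality means that $\nabla\mathbb L(z)\in\partial\Theta(x)$. For two outputs $y,y'$, monotonicity of $\partial\Theta$ gives
$$
(\nabla\mathbb L(z)-\nabla\mathbb L(z'))\cdot(x-x')\geq0.\tag{5.2}
$$
Let $M$ be the average of $\nabla^2\mathbb L$ over the segment $[z',z]$. Then (5.2) implies $|M^{1/2}(x-x')|\leq|M^{1/2}(y-y')|$. The map $\hat x$ is locally bounded, because $\Theta(x)\leq\mathbb L(y)+\Theta(0)$. Hence it is locally Lipschitz.

At a point of differentiability, put $J=D\hat x(y)$ and $k(y)=\dim\ker(J-I)$. By (5.2),
$$
\nabla^2\mathbb L(z)(I-J)u\cdot Ju\geq0\quad\text{for all }u.
$$
Applying this to the real and imaginary parts of an eigenvector shows that every eigenvalue $\zeta$ of $J$ satisfies $\operatorname{Re}\zeta\geq|\zeta|^2$. Consequently $|\det(I+\tau J)|\geq(1+\tau)^{k(y)}$.

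The map $y\mapsto y+\tau(\hat x(y)-c)$ is injective. Indeed, equal images give $z-z'=-(1+\tau)(x-x')$, and then (5.2) and strong convexity force $z=z'$ and $x=x'$. Now (F2) gives (5.1).

It remains to count atoms when $\rho:=|x|_{\mathcal K}>0$. Let $F$ be the face of $\rho\mathcal K$ that contains $x$ in its relative interior. The function $\Theta$ is constant on $F$, so $\partial\Theta(x)\subseteq\partial\Theta(x+u)$ for small $u$ parallel to $F$. Thus $\hat x(y+u)=x+u$, and $\dim F\leq k(y)$. By Carathéodory's theorem in $F$, the vector $x$ is a convex combination of at most $k(y)+1$ points of $\rho A\mathcal E$. The corresponding combination of atoms has norm at most $\rho$, so it is a solution. $\square$

**Proof of Theorem 4.1.** First let $\mathbb L$ be as in Lemma 5.1, and put $Z=\nabla\log p(y)$. Condition (I) gives
$$
p(y+u)/p(y)\geq\exp\big(Z\cdot u-|u|^2/(2\sigma^2)\big).
$$
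Taking expectations shows that $Z$ satisfies the hypothesis of (F4).

Apply (5.1) and Markov's probability inequality to each center $c$ of a minimal $\delta$-cover of $r\mathcal K$. With probability at least $1-e^{-t}$, all centers satisfy
$$
k(y)\log(1+\tau)\leq H_r(\delta)+t-\tau Z\cdot(\hat x-c)+\frac{\tau^2|\hat x-c|^2}{2\sigma^2}.
$$
If $\hat x\in r\mathcal K$, then some center has $\hat x-c\in2(r\mathcal K\cap\delta B_2)$. By (F4), with probability at least $1-3e^{-t}$, either $|\hat x|_{\mathcal K}>r$ or $k(y)+1$ is at most (4.1).

For general $\mathbb L$, mollify it at scale $1/j$ and add $|\cdot|^2/j$. The resulting losses converge locally uniformly to $\mathbb L$. For fixed $y$, their minimizing vectors $x_j$ are bounded, and every cluster point minimizes the original problem. With probability at least $1-3e^{-t}$, the preceding alternative holds for infinitely many $j$.

If all original minimizers have norm less than $r$, then $|x_j|_{\mathcal K}<r$ for large $j$. Since $A\mathcal E$ is compact, we can pass to the limit along a subsequence in the representations given by Lemma 5.1. We obtain a minimizing vector $x=\sum_lc_lAe_l$ with the required number of terms and with $\sum_l|c_l|=|x|_{\mathcal K}$. Then $\sum_lc_le_l$ solves (3.1). $\square$

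**Proof of Corollary 4.2.** For (a), we may assume $w(\mathcal K)>0$. Take $\tau=1$ and $\delta^2=\sigma w(r\mathcal K)$, and use Sudakov's inequality.

For (b), put $k=(\alpha^2r^2N/\sigma^2)^{\gamma/(2+\gamma)}$, and take $\tau=1$ and $\delta=\sigma\sqrt k$. Then $H_r(\delta)\leq k$, and Dudley's inequality gives
$$
w(r\mathcal K\cap\delta B_2)\leq C_\gamma\sigma k.\tag{5.3}
$$
These estimates remain valid for any larger $k$.

For (c), take $\tau=q$ and $\delta=4\sigma/(q\sqrt N)$. Covering the projection of $r\mathcal K$ onto the subspace gives $H_r(\delta)\leq k\log(1+2q^2)$. Also $w(\delta B_2)\leq\delta\sqrt N$. $\square$

**Proof of Corollary 4.3.** Let $\delta=\sigma\sqrt k$. By (5.3) and (F4), with probability at least $1-2e^{-k}$, we have $\sigma\boldsymbol g\cdot x\leq G:=C_\gamma\sigma^2k$ on $r\mathcal K\cap\delta B_2$. By homogeneity,
$$
\sigma\boldsymbol g\cdot Au\leq G\|u\|/r+|Au|^2/4+G^2/\delta^2\quad\text{for all }u\in\mathcal B.
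$$
The hypothesis on $\lambda$ allows us to assume $\lambda r\geq\max\{2G,G^2/\delta^2\}$. Comparing the objective at a minimizer $f$ and at $f^0$ gives
$$
\tfrac14|A(f-f^0)|^2+\tfrac12\lambda\|f\|\leq\tfrac52\lambda r.
$$
This proves the error bound and $\|f\|\leq5r$. Apply Corollary 4.2(b) with radius $6r$ and $t=k$. $\square$

### 5.2 Proofs for Random Inputs

Two difficulties arise here. The likelihood is nonlinear in the data. Also, a change of the mixture may be visible only at a few outlying data points and be exponentially small elsewhere. We introduce coordinates in which the likelihood is almost affine, and a quadratic form that amplifies these small changes.

We begin with an approximation lemma whose constants do not depend on the separation of the frequencies.

**Lemma 5.2.** *Let $v(x)=\sum_{l=1}^Mc_le^{\theta_l\cdot x}$, where $\theta_l\in[-\rho,\rho]^d$ and $\rho\geq1$. Let $v_D$ be its Taylor polynomial at $0$ of degree $D\geq\max\{8dM,(3ed\rho)^4\}$. In the supremum norm on $[-1,1]^d$,*
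$$
\|v-v_D\|\leq2D^{-D/2}\|v\|.
$$

**Proof.** For $t_1,\ldots,t_M\in[-\rho,\rho]$, Newton's formula writes the remainder of $t^s$ modulo $\prod_l(t-t_l)$ as
$$
\sum_{k=0}^{\min(s,M-1)}h_{s-k}(t_1,\ldots,t_{k+1})\prod_{l\leq k}(t-t_l),
$$
where $h_{s-k}$ is the complete symmetric polynomial. The absolute coefficients of this remainder sum to at most
$$
\sum_k\binom sk\rho^{s-k}(1+\rho)^k\leq(3\rho)^s.
$$
Since $\prod_l(\partial_i-\theta_{l,i})v=0$ for each $i$, it follows that
$$
|\partial^\alpha v(0)|\leq(3\rho)^{|\alpha|}\beta,\qquad
\beta:=\max_{\gamma\in\{0,\ldots,M-1\}^d}|\partial^\gamma v(0)|.
$$
Hence
$$
\|v-v_D\|\leq\beta\sum_{s>D}\frac{(3d\rho)^s}{s!}\leq\beta\left(\frac{3ed\rho}{D}\right)^D\leq\beta D^{-3D/4}.
$$
By (F3), $\beta\leq D^{2dM}\|v_D\|\leq D^{D/4}\|v_D\|$. Therefore $\|v-v_D\|\leq D^{-D/2}\|v_D\|$, which also implies $\|v_D\|\leq2\|v\|$. $\square$

From now on, constants depend only on $d,b,\kappa$, and $N$ is sufficiently large. Let $\ell:=\log N$ and $\Omega_s:=[-s,s]^d$. We write $\|\cdot\|_s$ for the supremum norm on $\Omega_s$.

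**Regular data.** Condition (II) implies $p(x)\geq ce^{-C|x|^2}$. We can therefore choose constants $0<c_0<c_1$ such that the radii $R_0:=c_0\sqrt\ell$ and $R:=c_1\sqrt\ell$ satisfy
$$
p\geq N^{-1/2}\text{ on }\Omega_{R_0},\qquad
\mathbb P(\text{some }X_i\notin\Omega_{R-1})\leq N^{-\kappa}/4.
$$
Let $h:=N^{-1/(4d)}$. Call a configuration $(x_1,\ldots,x_N)$ *regular* if all $x_i$ belong to $\Omega_{R-1}$, and every point of $\Omega_{R_0}$ is within distance $h$ of some $x_i\in\Omega_{R_0-1/N}$.

Partition $\Omega_{R_0-1/N}$ into at most $N$ cubes with diameters between $h/4$ and $h/2$. Each is empty with probability at most $e^{-cN^{1/4}}$. Thus
$$
\mathbb P(\text{the data are not regular})\leq N^{-\kappa}/2.\tag{5.4}
$$

**Parameters.** Let $\Lambda:=dR^2$. First choose a constant $C_1$ such that, for every integer $a\geq\ell$,
$$
E:=e^{C_1a}\geq N^{10}e^{8\Lambda}(2R/R_0)^{2a}.\tag{5.5}
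$$
Put $\eta:=E^{-10}$. Next fix $a:=\lceil C_2\ell\rceil$, with $C_2\geq1$ so large that $a\geq\Lambda$ and
$$
e^\Lambda(e\Lambda/a)^a\leq\eta^3.\tag{5.6}
$$
This is possible because (5.6) only requires $\Lambda/a+\log(e\Lambda/a)\leq-30C_1$. Finally, set
$$
m:=22(a+1)^d+\lceil\kappa\rceil+1,\qquad J:=2\lceil\ell^{d+5}\rceil.
$$

Let $\mathcal P$ be the set of probability measures on $\Omega_R$. For $\mu\in\mathcal P$, we have
$$
e^{-2\Lambda}\leq g_\mu\leq e^{2\Lambda},\qquad|\nabla\log g_\mu|\leq\sqrt d\,R\quad\text{on }\Omega_R.
$$
For $1\leq l\leq j$, the power $g_\mu^l$ is the Laplace transform of a positive measure on $\Omega_{lR}$ of mass at most one. By (5.6), its Taylor polynomial $T_{aj}(g_\mu^l)$ of degree $aj$ satisfies
$$
\|g_\mu^l-T_{aj}(g_\mu^l)\|_R\leq e^{j\Lambda}\frac{(j\Lambda)^{aj}}{(aj)!}\leq\eta^{3j}.\tag{5.7}
$$

**Lemma 5.3.** *The set $\mathcal P$ is covered by at most $E^{22(a+1)^d}$ nonempty cells*
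$$
\mathcal U_P:=\{\mu\in\mathcal P:\|g_\mu/P-1\|_R<\eta\},
$$
*where each $P$ is a polynomial of degree at most $a$ satisfying $e^{-3\Lambda}\leq P\leq e^{3\Lambda}$ on $\Omega_R$.*

**Proof.** The polynomials $T_a(g_\mu)$ lie in a ball of radius $E$, for the norm $\|\cdot\|_R$, in a space of dimension at most $(a+1)^d$. They have an $\eta^2$-net, chosen among themselves, of size at most $(3E/\eta^2)^{(a+1)^d}$. By (5.7), each $g_\mu$ is within $2\eta^2$ of a member of the net. The assertions follow from the bounds on $g_\mu$ and (5.5). $\square$

Fix one such $P$, and define the nested spaces
$$
W_j:=\{q/P^j:\deg q\leq2aj\},\qquad j\geq0.
$$
They contain the constants, and $\partial_iW_j\subseteq W_{j+1}$.

**Lemma 5.4.**

(a) *For $j\geq1$ and $w\in W_j$,*
$$
\|\nabla w\|_{R_0}\leq(aj)^5\|w\|_{R_0},\qquad
\|\nabla^2w\|_{R_0}\leq(aj)^{11}\|w\|_{R_0},\qquad
\|w\|_R\leq(E/N)^j\|w\|_{R_0}.
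$$

(b) *For $\mu\in\mathcal U_P$, there are $w_j\in W_j$ such that*
$$
\log(g_\mu/P)=\sum_{j\geq1}w_j,\qquad\|w_j\|_R\leq6\eta^j.
$$

(c) *Let $\mu\in\mathcal U_P$ and $\varphi=g_\nu/g_\mu$, where $\nu$ is a signed measure on at most $m+1$ points of $\Omega_R$. For every $j\geq J/2$, there is a $\varphi_j\in W_{2j}$ with*
$$
\|\varphi-\varphi_j\|_R\leq E\eta^j\|\varphi\|_R.
$$

**Proof.** (a) Since the cell is nonempty, $P$ varies by a bounded factor on each cube of side $1/R$ in $\Omega_{R_0}$. Markov's inequality on these cubes gives $|\nabla\log P|\leq Ca^2R$ on $\Omega_{R_0}$. Thus $P^j$ varies by a bounded factor on each cube of side $1/(ja^2R)$ there. Applying Markov's inequality to $q=wP^j$ on these smaller cubes gives
$$
\|\nabla w\|_{R_0}\leq Ca^4j^3R\,\|w\|_{R_0}\leq(aj)^5\|w\|_{R_0}.
$$
A second application, to $\partial_iw\in W_{j+1}$, gives the Hessian bound. Chebyshev's inequality gives $\|w\|_R\leq e^{6\Lambda j}(2R/R_0)^{2aj}\|w\|_{R_0}$, and we use (5.5).

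(b) Let $u=g_\mu/P$. Truncate the series of $\log u$ in powers of $u-1$ at order $j\geq1$. The error is at most $2\eta^{j+1}$. The truncation is a polynomial in $u$ whose absolute coefficients sum to at most $2^{j+1}$. Replace each $u^l$ by $T_{aj}(g_\mu^l)/P^l\in W_j$. By (5.7), this adds an error of at most
$$
2^{j+1}(e^{3\Lambda}\eta^3)^j\leq\eta^{j+1}.
$$
We obtain an approximation in $W_j$ with error at most $3\eta^{j+1}$. For $j=0$, use the approximation $0$. Consecutive differences give (b).

(c) The same construction gives $q_j\in W_j$ with $\|1/u-q_j\|_R\leq3\eta^{j+1}$. Apply Lemma 5.2 after rescaling $\Omega_R$, with $\rho=R^2$ and $D=aj$. It gives a polynomial $v_j$ of degree at most $aj$ such that $\|g_\nu-v_j\|_R\leq\eta^j\|g_\nu\|_R$. Then $\varphi_j:=v_jq_j/P$ belongs to $W_{2j}$, and
$$
\|\varphi-\varphi_j\|_R\leq6e^{5\Lambda}\eta^j\|\varphi\|_R\leq E\eta^j\|\varphi\|_R.\qquad\square
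$$

Let $\mathcal Z_P\subseteq\Omega_R^N$ be the set of configurations for which some solution belongs to $\mathcal U_P$ and has at least $m+1$ atoms. This set is $\sigma$-compact. Indeed, it is the union over $k$ of the compact sets obtained by requiring $m+1$ atoms with masses and separations at least $1/k$, together with $\|g_\mu/P-1\|_R\leq\eta-1/k$.

The next lemma is the central estimate.

**Lemma 5.5.** *If an axis-parallel cube $\mathcal C\subset(\mathbb R^d)^N$ of side $N^{-4}$ contains a regular configuration, then*
$$
\operatorname{vol}(\mathcal Z_P\cap\mathcal C)\leq16E^{-m}\operatorname{vol}(\mathcal C).
$$

**Proof.** Let $x^0\in\mathcal C$ be regular, and put $\mathcal I:=\{i:x_i^0\in\Omega_{R_0-1/N}\}$. By Fubini's theorem, we may fix the points $X_i$ with $i\notin\mathcal I$. We use $X,x^0,\mathcal C,\mathcal Z_P$ for the remaining coordinates and the corresponding sections in $\mathbb R^n$, where $n=d\,\#\mathcal I\leq dN$. On the open ball $U$ of radius $1/N$ about $x^0$, all moving points lie in $\Omega_{R_0}$. For a smooth function $w$, define
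$$
S_w(X):=\sum_{i\in\mathcal I}w(X_i),\qquad\Gamma w:=\nabla S_w(x^0)\in\mathbb R^n.
$$

*Step 1: The amplifying quadratic form.* Let $w\in W_J$. Lemma 5.4(a), applied to its derivatives, gives $\|\nabla^2w\|_{R_0}\leq\ell^C\|\nabla w\|_{R_0}$. Since $x^0$ is regular and $h\ell^C\leq1/2$, we get
$$
\|\nabla w\|_{R_0}\leq2|\Gamma w|,\qquad\|\nabla^2w\|_{R_0}\leq\ell^C|\Gamma w|.\tag{5.8}
$$
The last inequality in Lemma 5.4(a) now gives
$$
\|w-w(0)\|_R\leq E^j|\Gamma w|\quad\text{for }w\in W_j,\ 1\leq j\leq J.\tag{5.9}
$$
In particular, the kernel of $\Gamma$ on $W_J$ consists of the constants.

Let $\Pi_j$ be the orthogonal projection onto $\Gamma W_j$, so that $\Pi_0=0$. Define
$$
Q:=\sum_{j=1}^J(2E)^{2j}(\Pi_j-\Pi_{j-1})+(I-\Pi_J).
$$
This matrix is positive definite, with $\|Q\|\leq(2E)^{2J}$. For $w\in W_J$, choose $w^{(j)}\in W_j$ with $\Gamma w^{(j)}=(\Pi_j-\Pi_{j-1})\Gamma w$. Then $w-\sum_jw^{(j)}$ is constant. By (5.9) and the Cauchy–Schwarz inequality,
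$$
\|w-w(0)\|_R\leq\sum_{j=1}^JE^j|\Gamma w^{(j)}|\leq|Q^{1/2}\Gamma w|.\tag{5.10}
$$

*Step 2: New coordinates.* Choose functions $e_k\in W_J$ such that the vectors $\Gamma e_k$ form an orthonormal basis of $\Gamma W_J$. There are at most $\ell^C$ of them. Define
$$
\Psi(X):=X+\sum_k\big[S_{e_k}(X)-S_{e_k}(x^0)-\Gamma e_k\cdot(X-x^0)\big]\Gamma e_k.
$$
By construction,
$$
S_w(X)=S_w(x^0)+\Gamma w\cdot(\Psi(X)-x^0)\quad\text{for all }w\in W_J.\tag{5.11}
$$
We have $\Psi(x^0)=x^0$ and $D\Psi(x^0)=I$. By (5.8), $\|D^2\Psi\|\leq\ell^C$ on $U$, so $\|D\Psi-I\|\leq1/2$ there. Hence $\Psi$ is a diffeomorphism of $U$ onto a set containing the open ball $U'$ of radius $1/(2N)$ about $x^0$. On $U'$, the first derivative of $\Psi^{-1}$ is bounded by $2$, and the second by $\ell^C$.

Write $F_w:=S_w\circ\Psi^{-1}$ on $U'$. Lemma 5.4(a) and the chain rule give
$$
|\nabla F_w|+\|\nabla^2F_w\|\leq N(aj)^{11}\|w\|_R\leq E^j\|w\|_R\quad\text{for }w\in W_j,\ j\geq1.\tag{5.12}
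$$
If $j\leq J$, then (5.11) shows that $F_w$ is affine, with gradient $\Gamma w$ in the range of $\Pi_j$. If $j>J$, then $\|Q\|\leq(2E)^{2j}$. In both cases,
$$
|Q\nabla F_w|\leq(4E^3)^j\|w\|_R.\tag{5.13}
$$

*Step 3: A convex potential.* For $\mu\in\mathcal U_P$ and $Y=\Psi(X)\in U'$, let
$$
G_\mu(Y):=\sum_{i=1}^N\log\frac{g_\mu(X_i)}{P(X_i)},\qquad V(Y):=\sup_{\mu\in\mathcal U_P}G_\mu(Y).
$$
The sum includes the fixed points. Put $\tau:=E^2$. The series in Lemma 5.4(b) converges in $C^2(\Omega_{R_0})$ by part (a). Its first $J$ terms contribute affine functions of $Y$. Therefore (5.12) and (5.13) give
$$
\tau|Q\nabla G_\mu|\leq6E^2\sum_{j\geq1}(4E^3\eta)^j\leq N^{-7},\tag{5.14}
$$
$$
\tau\|Q\|\,\|\nabla^2G_\mu\|\leq6E^2(2E)^{2J}\sum_{j>J}(E\eta)^j\leq N^{-2}.\tag{5.15}
$$
By (5.15), the finite function
$$
\psi(Y):=\tfrac12Y\cdot Q^{-1}Y+\tau V(Y)
$$
is a supremum of convex functions on $U'$, and is therefore convex.

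*Step 4: Many atoms force a large determinant.* Let $Y\in\Psi(\mathcal Z_P\cap\mathcal C)$ be a point where $\psi$ has a second-order expansion. Choose a corresponding solution $\mu\in\mathcal U_P$ and $m+1$ of its atoms. Since $V\geq G_\mu$, with equality at $Y$, we have $\nabla V(Y)=\nabla G_\mu(Y)$.

Let $\nu$ range over the signed measures of total mass zero on the chosen atoms. The functions $\varphi=g_\nu/g_\mu$ form a space $\mathcal V$ of dimension $m$. For small $|t|$, the measure $\mu+t\nu$ belongs to $\mathcal U_P$. Optimality of $\mu$ gives $\sum_{i=1}^N\varphi(X_i)=0$.

Expand the inequality $V(Y+tu)\geq G_{\mu+t\nu}(Y+tu)$ to second order in $t$. With all derivatives evaluated at $Y$, we obtain
$$
u\cdot(\nabla^2V-\nabla^2G_\mu)u\ \geq\ 2\nabla F_\varphi\cdot u-\sum_{i=1}^N\varphi(X_i)^2\ \geq\ 2\nabla F_\varphi\cdot u-N\|\varphi\|_R^2\tag{5.16}
$$
for all $u\in\mathbb R^n$ and $\varphi\in\mathcal V$.

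We claim that
$$
|Q^{1/2}\nabla F_\varphi|\geq\tfrac14\|\varphi\|_R\quad\text{for }\varphi\in\mathcal V.\tag{5.17}
$$
Since $\sum_i\varphi(X_i)=0$, the function $\varphi$ has a zero in $\Omega_R$. Hence $\|\varphi-\varphi(0)\|_R\geq\|\varphi\|_R/2$. Take $w:=\varphi_{J/2}\in W_J$ from Lemma 5.4(c). Then $\|\varphi-w\|_R\leq\|\varphi\|_R/16$, and (5.10) gives
$$
|Q^{1/2}\Gamma w|\geq\tfrac38\|\varphi\|_R.
$$
Applying (5.12) to the differences $\varphi_j-\varphi_{j-1}\in W_{2j}$ gives
$$
|Q^{1/2}(\nabla F_\varphi-\Gamma w)|\leq(2E)^J\sum_{j>J/2}2E^{2j+1}\eta^{j-1}\|\varphi\|_R\leq\tfrac1{16}\|\varphi\|_R.
$$
This proves (5.17).

Let $H:=Q^{1/2}(\nabla^2V-\nabla^2G_\mu)Q^{1/2}$. Taking $\varphi=0$ in (5.16) shows that $H$ is positive semidefinite. By (5.17), the vectors $z=Q^{1/2}\nabla F_\varphi$ form an $m$-dimensional space. Apply (5.16) with $u=Q^{1/2}z$ and with $\varphi/(16N)$ in place of $\varphi$. Using (5.17), we get
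$$
z\cdot Hz\geq\frac{|z|^2}{8N}-\frac{\|\varphi\|_R^2}{256N}\geq\frac{|z|^2}{16N}.
$$
Thus $H$ has at least $m$ eigenvalues that are at least $1/(16N)$. By (5.15),
$$
\det(Q\nabla^2\psi)\geq\det\big((1-N^{-2})I+\tau H\big)\geq(1-N^{-2})^n\left(\frac{\tau}{16N}\right)^m\geq\tfrac12E^m.\tag{5.18}
$$

*Step 5: Comparison of volumes.* Let $Z$ be a Borel subset of full measure in $\Psi(\mathcal Z_P\cap\mathcal C)$ consisting of points as in Step 4. On $Z$, the map
$$
Y\mapsto Q\nabla\psi(Y)=Y+\tau Q\nabla V(Y)
$$
moves each point by at most $N^{-7}$, by (5.14). Its image therefore lies in $\Psi(\mathcal C^+)$, where $\mathcal C^+$ is the concentric cube of side $N^{-4}+4N^{-7}$.

We have $\operatorname{vol}(\mathcal C^+)\leq2\operatorname{vol}(\mathcal C)$. On $\mathcal C^+$, we also have $\|D\Psi-I\|\leq N^{-3}$, and hence $1/2\leq\det D\Psi\leq2$. Now (F1) and (5.18) give
$$
\tfrac14E^m\operatorname{vol}(\mathcal Z_P\cap\mathcal C)\leq\tfrac12E^m\operatorname{vol}(Z)\leq\operatorname{vol}(Q\nabla\psi(Z))\leq4\operatorname{vol}(\mathcal C).\qquad\square
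$$

**Proof of Theorem 4.4.** Partition $(\mathbb R^d)^N$ into cubes of side $N^{-4}$. By Condition (II), the joint density varies by a factor of at most $2$ on each cube containing a regular configuration. Lemmas 5.3 and 5.5 give
$$
\mathbb P(\text{the data are regular and some solution has more than }m\text{ atoms})
\leq32E^{22(a+1)^d-m}\leq N^{-\kappa}/2.
$$
Combine this with (5.4) and Proposition 3.1(b). With probability at least $1-N^{-\kappa}$, the data are regular and all solutions are supported on a common set of at most $m\leq C\ell^d$ points.

On this event, let $\mu,\mu'$ be solutions and put $v=g_\mu-g_{\mu'}$. This exponential sum has at most $m$ terms and vanishes at every $X_i$. Lemma 5.2 gives a polynomial $q$ of degree at most $aJ$ with $\|v-q\|_{R_0}\leq\|v\|_{R_0}/4$. Markov's inequality and regularity give
$$
\|q\|_{R_0}\leq2\max_{X_i\in\Omega_{R_0}}|q(X_i)|\leq\tfrac12\|v\|_{R_0}.
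$$
Hence $v=0$. Distinct exponentials are linearly independent, so $\mu=\mu'$. $\square$

### 5.3 Proof of Optimality

**Proof of Theorem 4.5.** The density is $p=p_\nu$ with $\nu=\mathcal N(0,I_d)$. From each cell of Lemma 5.3 that contains a measure with $\|p_\mu-p\|_{L_1}>N^{-1/4}$, choose one such measure $\mu_P$.

Suppose that the data are regular and that a solution $\hat\mu$ has $\|p_{\hat\mu}-p\|_{L_1}>N^{-1/4}$. For a cell containing $\hat\mu$,
$$
\prod_ip_{\mu_P}(X_i)\geq\left(\frac{1-\eta}{1+\eta}\right)^N\prod_ip_{\hat\mu}(X_i)\geq\frac12\prod_ip(X_i).
$$
For fixed $P$, the probability that the first product is at least the last expression is at most
$$
\sqrt2\left(\int\sqrt{p_{\mu_P}\,p}\right)^N\leq\sqrt2\,e^{-\sqrt N/8}.
$$
There are $\exp(O(\ell^{d+1}))$ cells. By (5.4), with probability at least $1-N^{-\kappa}$, every solution satisfies $\|p_{\hat\mu}-p\|_{L_1}\leq N^{-1/4}$.

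Let $\mu$ be any probability measure with this accuracy, and let $k=\lfloor\ell/(30d)\rfloor$. Define the matrix
$$
M_\mu:=\left(\int e^{\mathrm i(\omega-\omega')\cdot\theta}\,d\mu(\theta)\right)_{\omega,\omega'},\qquad\omega,\omega'\in k^{-1/2}\{0,\ldots,k-1\}^d.
$$
Its rank is at most $\#\operatorname{supp}\mu$. The exponentials $e^{\mathrm i\omega\cdot\theta}$ are orthogonal on $\Omega_{\pi\sqrt k}$. Bounding the density of $\nu$ from below on this cube gives $M_\nu\succeq e^{-5dk}I$. Dividing the Fourier transform of $p_\mu-p$ by that of the Gaussian kernel gives
$$
\|M_\mu-M_\nu\|\leq k^de^{dk/2}N^{-1/4}<e^{-5dk}.
$$
Thus $M_\mu$ has full rank $k^d$. $\square$

## 6 Examples of Regularized Learning

**Example 6.1 (Two-layer neural networks).** Let $\mathcal B=\mathcal M(S^d)$ and $\xi_i^*(\theta)=(\theta\cdot(x_i,1))_+$, where $x_i\in\mathbb R^d$ and $|x_i|\leq1$. An atom is a ReLU neuron. By homogeneity, (3.1) with $\Phi(s)=s$ is the training problem for networks of unrestricted width with weight decay on all parameters.

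The Gaussian contraction inequality gives $w(\mathcal K)\leq C\sqrt N$. Under the hypotheses of Theorem 4.1, an exact global minimizer therefore needs at most
$$
1+C\big(r\sqrt N/\sigma+t\big)
$$
neurons, independently of $d$.

For fixed $d\geq2$, the exponent improves. Every probability measure on $S^d$ can be replaced by one on $k$ points, changing $\int|\theta\cdot x|\,d\mu(\theta)$ by at most $C_dk^{-1/2-3/(2d)}$ uniformly for $x\in S^d$ [26, 27]. Discretizing the points and weights, and using $s_+=(|s|+s)/2$, gives (4.2) for every $\gamma\in(2d/(d+3),2)$.

For fixed $r,\sigma$ and any $\epsilon>0$, Corollary 4.3 then yields an exact minimizer with $O(N^{d/(2d+3)+\epsilon})$ neurons. Its mean squared error at the inputs is $O(N^{-(d+3)/(2d+3)+\epsilon})$. This error rate is known [28]. The new conclusion is the width, for which the representer theorem gives $N$.

**Example 6.2 (Gaussian kernel collocation).** Let $\mathcal B=\mathcal M([0,1]^d)$, and represent functions by $u=p_\mu$. Let the inputs evaluate $u$ or $\Delta u$ at arbitrary points of the cube, as in collocation for the Poisson equation.

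Each input is an entire function of $\theta$ bounded by $Ce^{C|\theta|^2}$. By Cauchy's estimates, its Taylor polynomial of degree $D$ has error at most $C(C/D)^{D/2}$ on the cube. Hence $\mathcal K$ lies within distance $C\sqrt N(C/D)^{D/2}$ of a subspace of dimension at most $(D+1)^d$. If $r/\sigma$ is at most a fixed power of $N$, then Corollary 4.2(c), with $t$ of order $\log N$, gives an exact minimizer with
$$
O\big((\log N/\log\log N)^d\big)
$$
kernel functions. Thus even polynomially small output noise suffices.

**Example 6.3 (Randomness is necessary).** On the real line, the number of atoms of the NPMLE is bounded in terms of the range of the data [14]. This fails in the plane; compare the symmetric examples in [15, 29].

Place $N$ equally spaced points on the circle of radius $2$. By symmetry and Proposition 3.1, the fitted values $g_{\hat\mu}(X_i)$ are all equal. The uniform measure on a circle of small radius $s$ gives the value $1+s^2/2+O(s^4)$. Hence the fitted value is at least $1+c$, with $c>0$ independent of $N$.

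Suppose that solutions had boundedly many support points along a subsequence. A weak limit $\mu$ would be finitely supported, and $g_\mu$ would be a constant greater than $1$ on the circle. By analytic continuation, $g_\mu(z+z^{-1},-\mathrm i(z-z^{-1}))$ would be constant for $z\neq0$. A nonzero atom of largest modulus makes this function unbounded along a ray. Thus $\mu=\delta_0$ and $g_\mu=1$, a contradiction. The support size therefore tends to infinity although the data remain bounded.

## 7 Final Remark

The classical representer theorem counts the data. For random data, the theorems above replace this count by a measure of the complexity of the model at the resolution of the noise. For Gaussian mixtures, the resulting order $(\log N)^d$ is optimal in every fixed dimension, and it is attained without selecting a number of components.

Several questions remain. Condition (I) excludes discrete labels, so Theorem 4.1 does not cover binary classification. The proof of Theorem 4.4 uses the exponential form of the Gaussian kernel, and we have not optimized its constant in $d$. Finally, the theorems concern global minimizers and do not assert that a particular training algorithm finds them.
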